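# A Short Analysis of the Solvable Cases of a 2-Class-based Dedicated Storage System

Claude

*Autonomous unpublished manuscript*

We consider PTN[2], the problem of dividing products between two storage zones so as to minimize the expected single command travel time, where the size of a zone is the sum of the space requirements of its products. Yang (2003) showed that an optimal partition can be cut from the PAI (product activity index)-nonincreasing ordering in three cases: linear travel times, equal space requirements, and equal retrieval rates. We give a simpler proof. One two-step inequality replaces both of the original interchange arguments, and it applies whenever space requirements and retrieval rates are oppositely ordered. The linear case is read off from a factorization of the travel time saved over randomized storage. For arbitrary travel times, the same factorization shows that Yang's heuristic is never worse than randomized storage.

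**Keywords:** class-based dedicated storage layout, unit load system, product activity index, dominance

## 1. Introduction

In a unit load storage system, such as an automated storage/retrieval system, loads are carried one at a time and each occupies one location. A 2-class-based policy reserves the nearest locations for one class of products and the remaining locations for the other. Within its zone, a load is placed at random. It is natural to form the classes by ranking the products by retrieval rate per unit of space, called the product activity index (PAI), and cutting the list in two.

Class-based storage was studied by Hausman, Schwarz and Graves (1976). General conditions under which an optimal partition is consecutive were given by Chakravarty, Orlin and Rothblum (1982) and Hwang and Rothblum (1996). For the present problem, Yang (2003, Propositions 1, 3 and 4) proved the following, in the notation of Section 2.

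**Main Theorem.** *Number the products in any PAI-nonincreasing order. Suppose that*

*(a) $t_j=pj+q$ for all $j$, or (b) $r_i=r$ for all $i$, or (c) $d_i=d$ for all $i$.*

*Then, for some $m$ with $1\le m\le n-1$, it is optimal to take $\{1,\dots,m\}$ as class 1.*

Yang and Kim (2004) and Yang (2006) went on to three classes with linear travel times. The only proof of all three cases known to us is the original one, which uses three separate arguments. Case (a) is converted into a binary knapsack problem. Cases (b) and (c) each require choosing a pair of products, computing the effect of swapping them, and iterating. In case (c) the swap moves the zone boundary, so its effect is a rational expression in the mean travel times of three sets of locations.

In this paper, we dispense with the swaps. In cases (b) and (c), the first $m$ products have both the least space and the most demand of any $m$ products. Less space in zone 1 brings *both* zones closer on average, and more demand in zone 1 sends more trips to the closer zone. This settles the two cases together. In case (a), the gap between the mean travel times of the zones is constant, which leads directly to Yang's sign rule. The gain in that case is smaller, and the rule itself is Yang's. Preferring items that are both lighter and more valuable is the familiar dominance idea from knapsack problems.

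Section 2 states the problem, and Section 3 proves the Main Theorem. The proof consists of Property 1 and Propositions 2 and 3 and uses no outside result. Section 4 recalls why some restriction is needed. Section 5 gives short proofs of Yang's reassignment rules and of the guarantees for the heuristic. Table 1 collects the symbols.

**Table 1.** Notation

| Notation | Meaning |
|---|---|
| $r_i$, $R$ | space requirement of product $i$, and $R=\sum_i r_i$ |
| $d_i$, $D$ | retrieval rate of product $i$, and $D=\sum_i d_i$ |
| $\mathrm{PAI}_i$, $v$ | $d_i/r_i$ and $D/R$ |
| $t_j$ | one-way travel time to location $j$ |
| $C$ | set of products in class 1 |
| $x$, $y$ | space and share of demand of class 1 |
| $T_k(x)$ | mean round-trip time to zone $k$ |
| $T$ | mean round-trip time under randomized storage |
| $E(C)$ | expected single command travel time |

## 2. 2-Class-Based Storage Problem

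There are $n\ge2$ products, with positive integer space requirements $r_i$ and retrieval rates $d_i\ge0$, where $D>0$. The $R$ locations have travel times $0\le t_1\le\dots\le t_R$. A partition is specified by its first class $C$, a nonempty proper subset of $\{1,\dots,n\}$. Put

$$x=\sum_{i\in C}r_i,\qquad y=\frac1D\sum_{i\in C}d_i .$$

Zone 1 consists of locations $1,\dots,x$ and zone 2 of the rest. Their mean round-trip times are

$$T_1(x)=\frac2x\sum_{j\le x}t_j,\qquad T_2(x)=\frac2{R-x}\sum_{j>x}t_j .$$

**PTN[2]:** Choose $C$ to minimize

$$E(C)=y\,T_1(x)+(1-y)\,T_2(x). \tag{1}$$

Throughout, the products are numbered so that $\mathrm{PAI}_1\ge\dots\ge\mathrm{PAI}_n$, with ties broken arbitrarily. A *prefix* is a set $\{1,\dots,m\}$ with $1\le m\le n-1$.

**Property 1.** *We have $T_1(x)\le T_2(x)$, and both are nondecreasing in $x$.*

**Proof:** Since the travel times are sorted, $T_1(x)\le 2t_{x+1}\le T_2(x)$. Moving location $x+1$ from zone 2 to zone 1 therefore adds to zone 1 a value at least its mean, and removes from zone 2 a value at most its mean. ∎

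Under randomized storage all $R$ locations are equally likely, so the expected travel time is

$$T=\frac2R\sum_{j}t_j=\frac xR\,T_1(x)+\Big(1-\frac xR\Big)T_2(x). \tag{2}$$

Subtracting (1) from (2) gives the saving

$$T-E(C)=\Big(y-\frac xR\Big)\big(T_2(x)-T_1(x)\big). \tag{3}$$

## 3. Solvable Cases of PTN[2]

### 3.1 Restriction of travel time: $t_j=pj+q$

**Proposition 2.** *If $t_j=pj+q$ for all $j$, then $\{i:\mathrm{PAI}_i>v\}$ is an optimal prefix, unless this set is empty, in which case every partition is optimal.*

**Proof:** Here $p\ge0$ and $T_2(x)-T_1(x)=(t_{x+1}+t_R)-(t_1+t_x)=pR$. By (3),

$$T-E(C)=pR\sum_{i\in C}\Big(\frac{d_i}D-\frac{r_i}R\Big). \tag{4}$$

The sum is largest when $C$ collects the positive terms, which are those with $\mathrm{PAI}_i>v$. The $n$ terms add up to zero. So they are not all positive, and if none is positive then all vanish. ∎

This rule takes $O(n)$ operations and needs no sorting. Apart from the handling of ties, it is Yang's algorithm ALGPTL[2].

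### 3.2 Restriction of space requirement or retrieval rate: $r_i=r$ or $d_i=d$

In each of the cases (b) and (c), the PAI-nonincreasing numbering satisfies the hypothesis of the next proposition.

**Proposition 3.** *If $r_1\le\dots\le r_n$ and $d_1\ge\dots\ge d_n$, then some prefix is optimal.*

**Proof:** Let $C$ be optimal, and let $C'$ be the prefix with the same number of products. Its space $x'$ and share of demand $y'$ satisfy $x'\le x$ and $y'\ge y$. By Property 1,

$$E(C')\;\le\; y'\,T_1(x)+(1-y')\,T_2(x)\;\le\;E(C), \tag{5}$$

first because $T_1$ and $T_2$ are nondecreasing, and then because $T_1(x)\le T_2(x)$. ∎

This completes the proof of the Main Theorem.

### 3.3 All optimal partitions

If $t_1=t_R$, every partition is optimal, so the theorem cannot in general hold for *every* optimal partition. The equality cases above show that this is the only obstacle.

**Proposition 4.** *Suppose that $t_1<t_R$ and that (a), (b) or (c) holds. Then every optimal $C$ satisfies $\mathrm{PAI}_i\ge\mathrm{PAI}_k$ for all $i\in C$ and $k\notin C$.*

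**Proof:** In case (a) we have $p>0$, so $C$ contains every positive term of (4) and no negative term.

In cases (b) and (c), both steps of (5) are equalities, and $t_1<t_R$ gives $T_1(x)<T_2(x)$. In case (b), the second equality gives $y=y'$, so $C$ consists of products with the largest $d_i$. In case (c) we have $0<y'<1$, so the first equality gives $T_1(x')=T_1(x)$ and $T_2(x')=T_2(x)$. Then (2) gives $x=x'$, so $C$ consists of products with the smallest $r_i$. ∎

## 4. Counterexample

The following instance of Yang (2003) shows that the restrictions cannot simply be dropped. Take

$$(r_i,d_i)=(10,9),\ (4,0.7),\ (6,1),\ (10,1),$$

with $t_j=1$ for $j\le16$ and $t_j=2$ for $17\le j\le30$. By (1), the three prefixes have $D\,E(C)=27.18$, $26.90$ and $29.68$, whereas $C=\{1,3\}$ has $D\,E(C)=26.80$.

The argument of Section 3.1 fails here because the gap $T_2-T_1$ varies: it is $1.75$ at $x=14$ and $2$ at $x=16$. That of Section 3.2 fails because $\{1,2\}$ has less demand than $\{1,3\}$.

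## 5. The Heuristic Algorithm and Performance Bound

None of (a), (b) and (c) is assumed in this section.

### 5.1 A Basic Property of PTN[2]

The class activity indexes are $\mathrm{CAI}_1=Dy/x$ and $\mathrm{CAI}_2=D(1-y)/(R-x)$. Each is the space-weighted mean of the PAI values in its class, and $v$ is the space-weighted mean of the two indexes. The following reassignment rules underlie Yang's local search.

**Property 5.** *Let $\mathrm{CAI}_1\ge\mathrm{CAI}_2$. Provided both classes remain nonempty, $E(C)$ does not increase when*

*(i) a product with $\mathrm{PAI}_i\ge\mathrm{CAI}_1$ moves from class 2 to class 1, or*

*(ii) a product with $\mathrm{PAI}_i\le\mathrm{CAI}_2$ moves from class 1 to class 2.*

**Proof:** By (2), $T_2-T=(x/R)(T_2-T_1)$ and $T-T_1=(1-x/R)(T_2-T_1)$. Hence (3) can be written in two ways:

$$T-E(C)=\Big(\frac{\mathrm{CAI}_1}{v}-1\Big)\big(T_2(x)-T\big)=\Big(1-\frac{\mathrm{CAI}_2}{v}\Big)\big(T-T_1(x)\big).$$

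All four factors are nonnegative. Move (i) lowers neither $\mathrm{CAI}_1$ nor, by Property 1, $T_2(x)$, so it does not lower the first product. Move (ii) raises neither $\mathrm{CAI}_2$ nor $T_1(x)$, so it does not lower the second. ∎

### 5.2 Comparison with Randomized Storage

**Proposition 6.** *Every prefix $C$ satisfies $E(C)\le T$. The inequality is strict unless all PAI values are equal or all travel times are equal. In those two cases every partition has $E(C)=T$.*

**Proof:** For $C=\{1,\dots,m\}$ we have $\mathrm{CAI}_1\ge\mathrm{PAI}_m\ge\mathrm{CAI}_2$. Thus $\mathrm{CAI}_1\ge v$, that is, $y\ge x/R$, with equality only if all PAI values are equal. Likewise $T_2(x)\ge T_1(x)$, with equality only if all travel times are equal. Now apply (3). In either exceptional case, one factor of (3) vanishes for every partition. ∎

Yang's heuristic ALGPTN[2] starts from the best prefix and replaces it only by a better partition. Its output $C^o$ therefore inherits Proposition 6. The guarantee is already secured by the initial phase, which takes $O(n\log n)$ operations once the partial sums of the $t_j$ are tabulated.

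### 5.3 Performance Ratio Bound

Let $w_1\ge\dots\ge w_R$ list the values $\mathrm{PAI}_i$, each repeated $r_i$ times. Then $L=(2/D)\sum_jw_jt_j$ is the expected travel time when every product has its own zone and the zones follow the PAI ordering.

**Proposition 7.** *If $L>0$ and $C^*$ is optimal, then*

$$\frac{E(C^o)}{E(C^*)}\le\frac{T}{E(C^*)}\le\frac TL .$$

**Proof:** The first inequality follows from Proposition 6. For the second, take the zones determined by $C^*$ and share out each zone uniformly at random among its products, giving $r_i$ locations to product $i$. Every outcome has travel time $(2/D)\sum_jw_{\pi(j)}t_j$ for some permutation $\pi$. This is at least $L$ by the rearrangement inequality, which says that such a sum is smallest when the two sequences are oppositely ordered. The average over the outcomes is $E(C^*)$, so $E(C^*)\ge L$. ∎

## 6. Conclusion

The three solvable cases of PTN[2] follow from two facts about the mean travel times of the zones. Both means are nondecreasing in the size of zone 1, which settles equal space requirements and equal retrieval rates by the single comparison (5). For linear travel times their difference is constant, which makes the saving additive over products. No sequence of swaps is needed, and the comparison extends to all instances with oppositely ordered space requirements and retrieval rates.

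Yang's conjecture that the unrestricted problem is NP-hard is not addressed here.

## Reference

Chakravarty, A. K., Orlin, J. B. and Rothblum, U. G. (1982), A Partitioning Problem with Additive Objective with an Application to Optimal Inventory Groupings for Joint Replenishment, *Operations Research*, 30(5), 1018–1022.

Hausman, W. H., Schwarz, L. B. and Graves, S. C. (1976), Optimal Storage Assignment in Automatic Warehousing Systems, *Management Science*, 22(6), 629–638.

Hwang, F. K. and Rothblum, U. G. (1996), Directional-Quasi-Convexity, Asymmetric Schur-Convexity and Optimality of Consecutive Partitions, *Mathematics of Operations Research*, 21(3), 540–554.

Yang, M. (2003), Analysis and Optimization of a 2-Class-based Dedicated Storage System, *Journal of the Korean Institute of Industrial Engineers*, 29(3), 222–229.

Yang, M. (2006), A Converging Exact Algorithm for Determining an Optimal 3-Class-Based Dedicated Linear Storage System, KoreaScience article JAKO200626813035457.

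Yang, M. and Kim, S. (2004), Optimization of a 3-Class-based Dedicated Linear Storage System, *Journal of the Korean Institute of Industrial Engineers*, 30(3), 190–196.
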